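# A PCP theorem on the hypercube and the hardness of testing DNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that testing DNF formulas is NP-hard in the standard model of property testing: uniform distribution, no tolerance, and constant distance. For every constant $C$ there is a constant $\varepsilon>0$ such that it is NP-hard to tell whether an explicitly given function has an $s$-term DNF or is $\varepsilon$-far from every $Cs$-term DNF. It follows that properly learning DNFs to constant error, with queries and with hypotheses of size $O(s)$, is hard under the uniform distribution. Earlier NP-hardness results under this distribution needed inverse-polynomial error.

The main ingredient is a PCP theorem for constraint graphs that do not expand. We show that 3SAT remains NP-hard with a constant gap when the variables are the vertices of a Boolean hypercube and every clause has constant Hamming diameter. Routing an arbitrary PCP through the hypercube gives only an inverse-polylogarithmic gap.

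## 1 Introduction

Few queries are needed to tell whether a Boolean function has a small DNF. Parnas, Ron, and Samorodnitsky [PRS02] showed this for monotone DNFs, and Diakonikolas et al. [DLM+07] showed it in general. After further improvements [CGM11, Bsh19], we know that $\tilde O(s/\varepsilon)$ queries distinguish $s$-term DNFs from functions that are $\varepsilon$-far from them.

All of these testers for general DNFs take time exponential in $s$, even for fixed $\varepsilon$. The question of which concise representations can be tested in polynomial *time* was raised in [DLM+07]. Fast testers are now known for sparse polynomials, monotone DNFs, and decision lists, among other classes [DLMSW08, Bsh19]. General DNFs have resisted.

The known explanation applies only when $\varepsilon$ is tiny. A tester with $\varepsilon<2^{-n}$ solves exact DNF minimization, which is NP-hard even given a truth table [AHMPS08, Fel09]. This rules out time $\mathrm{poly}(n,s,1/\varepsilon)$. It leaves room for a polynomial-time tester at every fixed distance, and for a polynomial-time proper learner at every fixed error.

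Blanc, Koch, Strassle, and Tan [BKST23] introduced a way to close such gaps. They *boost* a large-distance tester into a small-distance one, so that hardness at distance $1/\mathrm{poly}(n)$ becomes hardness at constant distance. Their booster composes the unknown function with a parity. It shows that junta testing is NP-hard at constant distance, provided that the tester must be both tolerant and distribution-free. They ask more broadly when testers can be boosted, and whether this can be done without a loss in the size parameter.

**This work.** We obtain NP-hardness at constant distance for DNFs, with neither tolerance nor a specially chosen distribution. Composition with parity is of no use here. Starting from distance $1/\mathrm{poly}(s)$ it needs $k=\mathrm{poly}(s)$ copies, and the parity of $k$ copies of a nonconstant function needs at least $2^{k-1}$ terms. We replace it with a PCP theorem that respects the geometry of the hypercube (Theorem 1), and then turn this PCP into a DNF (Theorem 2).

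## 2 Our results and techniques

### 2.1 First main result: A PCP theorem on the hypercube

**Definition 1 (Local formulas).** A 3CNF is *$K$-local in dimension $d$* if its variables are the points of $\{0,1\}^d$, each variable occurs in at most $K$ clauses, and any two variables in a common clause are at Hamming distance at most $K$.

> **Theorem 1 (PCP theorem on the hypercube).** There are constants $K$ and $\eta>0$ for which it is NP-hard, given a $K$-local 3CNF in dimension $d$, to distinguish between:
> - Yes: it is satisfiable.
> - No: every assignment violates at least $\eta2^d$ clauses.

The input has size $\mathrm{poly}(2^d)$, and the reduction is deterministic.

#### 2.1.1 Context and motivation: Local formulas do not expand

The usual way to put a PCP on a prescribed graph is to route its constraints along paths [PS94, DM11]. In the hypercube these paths have length $\Omega(d)$, and a cheating proof needs only one violation per path. Dinur's gap amplification [Din07] would restore the gap, but it begins by making the graph an expander.

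A local formula is far from being an expander. Some coordinate bisects its variables while cutting only $O(2^d/d)$ clauses. Deleting $O(\delta2^d)$ clauses breaks it into components of size $2^{(1-\delta)d}$. Our analysis must find a witness inside whatever fragments a cheating proof leaves intact.

#### 2.1.2 Overview of the proof

We start, as in [BFL91], with a proof consisting of low-degree polynomials on a grid $[q]^D$. Writing the coordinates in binary makes the grid a hypercube. Each point stores the restrictions of the polynomials to the $D$ axis-parallel lines through it, and nearby points on a line check that they store the same restriction. This alone is unsound, since a prover can give up one whole direction of the grid at cost $1/D$. There are three further steps.

1. **Many grids on one cube.** We group the bits into $D$ blocks in $\mathrm{poly}(D)$ different ways and demand a proof for each grouping. In a typical grouping, the violated checks are spread evenly over the blocks. An entropy argument then shows that, on a dense set of points, every line falls into at most $q^{1/25}$ connected pieces.

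2. **Gluing from short lists.** Each line now carries a list of at most $q^{1/25}$ polynomials. We show that such lists already force a global solution. We remove one dimension at a time, and the key fact is that the lists do not grow. The global solution may agree with the prover on an exponentially small fraction of points, so we carry its defining identities through the induction rather than checking them at the end.

3. **Returning to bits.** Standard composition leaves $\mathrm{poly}(D)$ Boolean variables at each point. Hamming codes tile a cube of dimension $O(D)$ by sets of this size and constant diameter. We place a separate copy of the formula in each tile.

### 2.2 Second main result: Testing DNFs is NP-hard at constant distance

> **Theorem 2.** For every $C\ge1$ there is an $\varepsilon>0$ for which it is NP-hard, given a DNF formula $f$ and an integer $s$, to distinguish between:
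> - Yes: $f$ is computed by a DNF with at most $s$ terms.
> - No: under the uniform distribution, $f$ is $\varepsilon$-far from every DNF with at most $Cs$ terms.
>
> This holds even when the given formula has $O(s)$ terms and $O(s)$ variables.

To see why Theorem 1 is relevant, view DNF minimization as a set cover problem. Elements are placed at points of a cube, and each set becomes a subcube containing its elements. If those elements are far apart, the subcube is huge and the elements are a negligible part of it. An approximation can then ignore them. Theorem 1 gives hard instances in which every set fits in a subcube of constant dimension.

#### 2.2.1 Implications for testing, learning, and boosting

Following [BKST23], an *$(\varepsilon,s,s')$-tester* distinguishes $s$-term DNFs from functions that are $\varepsilon$-far from all $s'$-term DNFs. Fix $C$, and let $\varepsilon$ be as in Theorem 2.

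**Corollary 1 (Testing and proper learning).** Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, neither of the following can be done in time $\mathrm{poly}(n,s)$ under the uniform distribution, even with membership queries:

1. $(\varepsilon,s,Cs)$-testing DNFs;
2. learning $s$-term DNFs to error $\varepsilon/2$ with $Cs$-term DNF hypotheses.

Under the randomized Exponential Time Hypothesis, both tasks need time $2^{s^{\Omega(1)}}$.

The exponential running time of the known testers is therefore necessary, up to the power of $s$ in the exponent. In the other direction, we get a booster for running time that has no size gap and also removes the assumption on the distribution.

**Corollary 2 (Boosting of time-efficient testers).** Suppose DNFs have a $\mathrm{poly}(n,s)$-time $(\varepsilon,s,Cs)$-tester under the uniform distribution. Then they have a distribution-free $(\varepsilon',s,s)$-tester that runs in time $\mathrm{poly}(n,s,1/\varepsilon')$ for all $\varepsilon'>0$.

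In Theorem 2, $\varepsilon$ must depend on $C$ unless NP has randomized quasipolynomial-time algorithms. Indeed, greedy covering by short terms [Ver90] finds an $\varepsilon$-approximator with $O(s\log(1/\varepsilon))$ terms in time $n^{O(\log(s/\varepsilon))}$.

## 3 Other related work

**Minimizing and learning DNFs.** The closest earlier result is Feldman's [Fel09]. He derives hardness of size-restricted proper learning, with queries and under the uniform distribution, from the inapproximability of truth-table minimization (see also [AHMPS08, KS08]). His size gap grows with $s$, but the error must be inverse polynomial. The hardness results of [ABFKP08] use adversarial distributions. Our set cover gadget is a variant of that of Lund and Yannakakis [LY94]. We borrow the use of parity to multiply the cost of selected terms from the truth-table reductions.

**The time complexity of testing.** Ferreira Pinto, Palit, and Raskhodnikova [FPR26] prove time–query hierarchy theorems and survey the known separations for natural properties. The NP-hardness results for juntas [BKST23] and decision trees [KST23] are both distribution-free. Under the uniform distribution, decision trees can be properly learned in almost polynomial time [BLQT22], so one should not expect Theorem 2 to hold for them.

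**PCPs on prescribed graphs.** Bafna, Minzer, and Vyas [BMV24] avoid the loss from routing by using fault-tolerant routing on high-dimensional expanders. For the hypercube, Agarwal, Kindler, Kolla, and Trevisan [AKKT15] construct integrality gaps for Unique Games. We know of no earlier constant-gap NP-hardness result for local formulas.

**Low-degree tests.** Polishchuk and Spielman [PS94] analyze axis-parallel lines when agreement is high. Chiesa, Manohar, and Shinkar [CMS20] treat low agreement in the plane, on grids much larger than we can afford. Our plane lemma uses interpolation and factoring, as do analyses of the test with lines in all directions [AS03, KTZ26]. It also uses the degree reduction of Guth and Katz [GK10], and Proposition 1 is an elementary relative of theorems on doubly ruled surfaces [GZ18].

## 4 Discussion and future work

Our $\varepsilon$ is extremely small as a function of $C$. The greedy algorithm suggests that hardness might persist up to $C=\Theta(\log(1/\varepsilon))$. Our functions also have $\Theta(s)$ variables, and we do not know whether Theorem 2 holds when the input is a truth table.

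Theorem 1 should be useful for other problems in which a gadget pays exponentially for Hamming distance. Natural candidates include approximating a function by other representations built from subcubes, such as decision lists of terms.

## 5 Preliminaries

**Notation.** Logarithms are base 2, and $[q]=\{1,\dots,q\}$. Two functions are *$\varepsilon$-far* if they differ with probability greater than $\varepsilon$. A 3CNF is a multiset of clauses with at most three literals each. A *line in direction $j$* of $[q]^D$ is obtained by fixing all coordinates except the $j$th. The *individual degree* of a polynomial is its largest degree in a single variable.

**Algebra.** We use the following form of Bézout's theorem.

**Fact 1.** Let $P,A\in\mathbb C[X,Y,Z]$, where $P$ is irreducible and does not divide $A$. Then at most $q\deg P\deg A$ points $(a,b)\in[q]^2$ extend to a common zero $(a,b,z)$ of $P$ and $A$.

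*Proof.* If $A$ is constant there are no common zeros. Otherwise, these points are zeros of a nonzero polynomial in $X,Y$ of degree at most $\deg P\deg A$. We take the resultant in $Z$, or one of $P,A$ if it does not involve $Z$. Now apply the Schwartz–Zippel lemma. ∎

**Expanders and PCP tools.** We use polynomial-time constructions of good binary linear codes, and of constant-degree expanders on any number of vertices. We also use three published theorems.

**Fact 2 (Expander Chernoff bound [Hea08]).** Let $\omega_1,\dots,\omega_m$ be a stationary random walk on a regular graph whose nontrivial normalized eigenvalues have absolute value at most $1/2$. For any $[0,1]$-valued functions $g_1,\dots,g_m$ on the vertices,
$$\Pr\Big[\sum_i g_i(\omega_i)\ge\sum_i\mathbb E[g_i]+\gamma m\Big]\le2e^{-\gamma^2m/8}.$$

**Fact 3 (Assignment testers [BGHSV06, DR06, Din07]).** For every $\delta>0$ there are $\eta_0>0$ and a polynomial-time algorithm that maps a Boolean circuit to a 3CNF over its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\delta$ from all accepted inputs, then each of its extensions violates at least an $\eta_0$ fraction of the clauses.

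**Fact 4 (Parallel repetition [Raz98]).** If a two-prover game has value at most $1-\eta$ and answers from a set of size $a$, then its $p$-fold repetition has value at most $e^{-cp}$, where $c=c(\eta,a)>0$.

## 6 Gluing polynomials along axis-parallel lines

In this section $q$ exceeds an absolute constant, $\lambda=q^{1/25}$, and $k$ is an integer with $1\le k\le\lambda$.

**Definition 2 (Systems).** A *$(D,k)$-system* is a finite list $\Phi$ of rational polynomials in $X=(X_1,\dots,X_D)$ and unknowns $w=(w_1,\dots,w_r)$. Each has degree at most $k$ in every $X_j$ and total degree at most $3$ in $w$. A *solution* is a tuple $\Pi\in\mathbb Q[X]^r$ of individual degree at most $k$ with $\Phi(X,\Pi(X))\equiv0$.

**Definition 3 (Line labelings).** A *line labeling* of $G\subseteq[q]^D$ gives each $x\in G$ a value $v(x)\in\mathbb Q^r$ and polynomials $p_{x,1},\dots,p_{x,D}\in\mathbb Q[t]^r$ of degree at most $k$, such that:

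1. $p_{x,j}(x_j)=v(x)$ for all $j$;
2. on each line in direction $j$, the points of $G$ carry at most $\lambda$ distinct polynomials $p_{x,j}$.

The labeling *satisfies* $\Phi$ if $\Phi(x,v(x))=0$ for all $x\in G$.

**Lemma 1 (Gluing).** If a $(D,k)$-system is satisfied by a line labeling of a set of density greater than $D^2/\lambda$, then it has a solution.

The bound does not depend on $r$, which will grow during the induction.

### 6.1 The case of the plane

**Lemma 2.** Given a line labeling of $G\subseteq[q]^2$, we can delete at most $q^2/\lambda$ points so that each remaining $x=(a,b)$ has a tuple $\Pi_x\in\mathbb Q[X,Y]^r$ of individual degree at most $k$ with the following properties.

1. $\Pi_x(t,b)=p_{x,1}(t)$ and $\Pi_x(a,t)=p_{x,2}(t)$.
2. If $x,x'$ are remaining points on a common line in direction $2$ and $p_{x,2}=p_{x',2}$, then $\Pi_x=\Pi_{x'}$.

For $p\in\mathbb C[t]$ of degree at most $k$, call $t\mapsto(t,b,p(t))$ a *row curve* and $t\mapsto(a,t,p(t))$ a *column curve*. Call $P\in\mathbb C[X,Y,Z]$ a *graph* if it is a nonzero scalar multiple of $Z-\Pi(X,Y)$ for some $\Pi$ of individual degree at most $k$.

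**Proposition 1.** Let $P$ be irreducible of degree at most $\Delta$. Suppose that $P$ involves $Z$ and is not a graph. Then some polynomial of degree at most $5k\Delta$, not divisible by $P$, vanishes either on all row curves in $\{P=0\}$ or on all column curves in $\{P=0\}$.

*Proof.* Write $P_X,P_Z$ for partial derivatives, and let $\mathcal D=P_Z\partial_X-P_X\partial_Z$. Define
$$A_0=Z,\qquad A_{i+1}=P_Z\,\mathcal DA_i-2i\,A_i\,\mathcal DP_Z.$$
Each step raises the degree by at most $2\Delta$, so $\deg A_{k+1}\le5k\Delta$.

Let $p$ be any analytic function with $P(t,b,p(t))\equiv0$. Along this curve $P_X=-P_Zp'$, so $\mathcal D$ acts as $P_Z\frac d{dt}$. Induction on $i$ gives
$$A_i(t,b,p(t))=P_Z(t,b,p(t))^{2i}\,p^{(i)}(t).\tag{1}$$
Thus $A_{k+1}$ vanishes on all row curves in $\{P=0\}$. Exchanging $X$ and $Y$ gives a polynomial $B_{k+1}$ that vanishes on all column curves in $\{P=0\}$.

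Suppose that $P$ divides both. Since $P$ does not divide $P_Z$, it has a zero at which $P_Z\ne0$. Near this zero the surface has the form $Z=\varphi(X,Y)$ with $\varphi$ analytic. By (1) and its counterpart for columns, $\partial_X^{k+1}\varphi=\partial_Y^{k+1}\varphi=0$. So $\varphi$ is a polynomial of individual degree at most $k$, and $Z-\varphi$ divides $P$. This makes $P$ a graph, a contradiction. ∎

*Proof of Lemma 2.* Fix a $\mathbb Q$-linear injection $\mathbb Q^r\to\mathbb C$, and use it to regard all labels as complex-valued. A point $x=(a,b)\in G$ *owns* the row curve of $p_{x,1}$ and the column curve of $p_{x,2}$. Both pass through $\hat x=(a,b,v(x))$. At most $2q\lambda$ curves are owned. Set $\Delta=\lambda^5$.

**Pruning.** While some owned curve has fewer than $q/(4\lambda^2)$ owners, delete its owners. This removes at most $q^2/(2\lambda)$ points. From now on we consider only curves that still have owners.

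**Interpolation.** Select each row $b\in[q]$ independently with probability $8\lambda^2\Delta/q$. In expectation, each column curve has at least $2\Delta$ owners in selected rows. By the Chernoff bound, it has more than $\Delta$ except with probability $e^{-\Delta/4}$. We have $q\lambda e^{-\Delta/4}<1/2$. Together with Markov's inequality, this shows that some selection of at most $16\lambda^2\Delta$ rows works for all column curves.

Consider polynomials $Q$ spanned by the monomials $X^iY^jZ^l$ with $i+j+kl\le\Delta$. There are at least $\Delta^3/(27k)\ge\lambda^{14}/27$ such monomials. On each curve, $Q$ restricts to a polynomial of degree at most $\Delta$. Vanishing on all row curves in the selected rows therefore imposes at most
$$16\lambda^2\Delta\cdot\lambda\cdot(\Delta+1)\le32\lambda^{13}$$
linear conditions. So some nonzero $Q$ vanishes on all of them.

This $Q$ has more than $\Delta$ zeros on each column curve, so it vanishes on every column curve. It then has at least $q/(4\lambda^2)>\Delta$ zeros on each row curve, so it vanishes on every row curve as well.

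**Factoring.** Up to scalars, $Q$ has at most $\Delta$ irreducible factors, each of degree at most $\Delta$. On each curve, at least one factor vanishes identically. Delete every $x$ for which two different factors vanish at $\hat x$. By Fact 1 this costs at most $\Delta^4q$ points. Each remaining $x$ has a unique factor $P_x$ that vanishes at $\hat x$. This factor must vanish on both curves of $x$.

Next, delete every $x$ for which $P_x$ is not a graph. A factor that does not involve $Z$ accounts for at most $\Delta q$ points. Any other factor that is not a graph accounts for at most $5k\Delta^2q$ points, by Proposition 1 and Fact 1.

Finally, if the points belonging to a factor occupy at most $k$ rows, delete them. This costs at most $k\Delta q$ points over all factors. The deletions in the factoring step total at most $2\Delta^4q\le q^2/(2\lambda)$.

For each remaining $x$, define $\Pi_x$ by $P_x\propto Z-\Pi_x$. On more than $k$ rows, its restriction comes from $\mathbb Q[t]^r$. Lagrange interpolation shows that $\Pi_x$ comes from $\mathbb Q[X,Y]^r$. Property 1 holds because $P_x$ vanishes on both curves of $x$. For property 2, the shared column curve passes through $\hat x'$, so $P_x$ vanishes there and $P_x=P_{x'}$. ∎

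### 6.2 Proof of Lemma 1

We induct on $D$. For $D=0$, the value at the unique point is a solution. Let $D\ge1$.

First delete each $x$ whose polynomial $p_{x,1}$ is carried by at most $4k$ points of its line in direction $1$. This loses density at most $4k\lambda/q\le1/\lambda$. For every other $x$,
$$\Phi(t,x_2,\dots,x_D,p_{x,1}(t))\equiv0,\tag{2}$$
since these polynomials in $t$ have degree at most $4k$ and more than $4k$ roots.

Next, for each $j\ge2$, apply Lemma 2 to every plane in directions $1$ and $j$. Write $\Pi_{x,j}$ for the resulting polynomials. The surviving points have density greater than $(D^2-D)/\lambda\ge(D-1)^2/\lambda$. Fix a slice $x_1=a$ in which they are at least as dense as they are overall.

Identify tuples in $\mathbb Q[X_1]^r$ of degree at most $k$ with vectors in $\mathbb Q^{r(k+1)}$. Label each surviving point of the slice by
$$v'(x)=p_{x,1}(X_1),\qquad p'_{x,j}(t)=\Pi_{x,j}(X_1,t)\quad(j\ge2).$$
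Property 1 of Lemma 2 gives $p'_{x,j}(x_j)=v'(x)$. By property 2, along a line in direction $j$ the polynomial $p'_{x,j}$ is determined by $p_{x,j}$, so it takes at most $\lambda$ values. We therefore have a line labeling in dimension $D-1$.

Let $\Phi'$ list the coefficients of the powers of $X_1$ in $\Phi(X_1,\dots,X_D,w'(X_1))$, where $w'\in\mathbb Q^{r(k+1)}$ is the new vector of unknowns. This is a $(D-1,k)$-system, and by (2) the new labeling satisfies it. By induction $\Phi'$ has a solution. Read as a tuple of polynomials in $X_1,\dots,X_D$, it is a solution of $\Phi$. ∎

## 7 A PCP theorem on the hypercube

We prove Theorem 1 by a reduction from 3-colorability. Let the input graph have $N$ vertices, with $N$ large, and let $D$ be the least even integer with $D^{D/2}\ge N$. Then $D^D=\mathrm{poly}(N)$. After adding isolated vertices, we take the vertex set to be $[D]^{D/2}$. Set $k=3D$.

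### 7.1 Arithmetization

This step follows [BFL91, BS08]. View $[D]^D$ as the set of pairs of vertices. Let $E(X)$ and $I(X)$ be the polynomials of individual degree less than $D$ that agree on this set with the indicators of adjacency and equality. Let $\zeta(t)=\prod_{a\in[D]}(t-a)$.

Our $(D,k)$-system $\Phi$ has unknowns $c,c',g,h,h'$ and $w_{i,j}$ for $i\in[3]$, $j\in[D]$. Its equations are
$$h=c\prod_{j>D/2}X_j^k,\qquad h'=c'\prod_{j\le D/2}X_j^k,$$
$$\begin{aligned}
c(c-1)(c-2)&=\textstyle\sum_j\zeta(X_j)\,w_{1,j},\\
I\cdot(c-c')&=\textstyle\sum_j\zeta(X_j)\,w_{2,j},\\
E\cdot\big((c-c')g-1\big)&=\textstyle\sum_j\zeta(X_j)\,w_{3,j}.
\end{aligned}$$

**Proposition 2.** The system $\Phi$ has a solution if and only if the graph is 3-colorable. In that case it has a solution whose coefficients are $\mathrm{poly}(D)$-bit integers over a common $\mathrm{poly}(D)$-bit denominator.

*Proof.* In a solution, $h$ and $h'$ have individual degree at most $k$. So $c$ depends only on the first vertex and $c'$ only on the second. The right sides of the last three equations vanish on $[D]^D$. Hence $c$ and $c'$ define the same map from vertices to $\{0,1,2\}$, and adjacent vertices get different colors.

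Conversely, take a proper coloring. Interpolate $c$, $c'$, and $g$ with individual degree less than $D$, where $g=1/(c-c')$ on edges and $g=0$ elsewhere. The first two equations define $h$ and $h'$.

The other three left sides have individual degree at most $k$ and vanish on $[D]^D$. Divide each successively by $\zeta(X_1),\dots,\zeta(X_D)$. The final remainder has individual degree less than $D$ and vanishes on $[D]^D$, so it is zero. The quotients are the $w_{i,j}$.

Interpolation and division act on one variable at a time, by linear maps whose matrices have $\mathrm{poly}(D)$ bits. Apart from these maps we only multiply up to three polynomials. This gives the bound on the coefficients. ∎

### 7.2 Many grids on one cube

Set $\gamma=1/100$. Let $\Sigma=\{0,1\}^\tau$ and $\sigma=|\Sigma|$, where $\tau$ is a constant with $\sigma^\gamma\ge8/\gamma$. Choose $m=\Theta(\log D)$ large enough that
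$$2e^{-\gamma^2m/8}\le\frac\gamma{2D}\qquad\text{and}\qquad\lambda\ge D^3,\qquad\text{where }q=\sigma^m\text{ and }\lambda=q^{1/25}.$$
Let $\Omega=\Sigma^{[m]\times\mathbb Z_D}$. Its points have $\ell=mD$ positions, so $\Omega$ is a hypercube of dimension $\tau\ell$. We have $q=\mathrm{poly}(D)$ and $|\Omega|=q^D=\mathrm{poly}(N)$. A *fiber at position $i$* is a set of $\sigma$ points that agree outside position $i$. It has Hamming diameter $\tau$.

Fix a constant-degree expander on $\mathbb Z_D$ as in Fact 2. A *chart* is a walk $\omega=(\omega_1,\dots,\omega_m)$ in this expander. It partitions the positions into $D$ blocks
$$B_j=\{(i,\,j+\omega_i):i\in[m]\},\qquad j\in[D].$$
Reading each block as an element of $[q]$ gives a bijection $y\mapsto y^\omega$ from $\Omega$ to $[q]^D$. There are $\mathrm{poly}(D)$ charts.

Let $A$ be any set of at most $\gamma\ell$ positions. Fact 2, applied to $g_i(a)=\mathbf 1[(i,j+a)\in A]$, gives
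$$\Pr_\omega\big[|B_j\cap A|>2\gamma m\big]\le\frac\gamma{2D}\qquad\text{for every }j.\tag{3}$$

**Lemma 3 (Lines fall into few pieces).** Suppose at most a $\gamma/8$ fraction of the fibers are declared *broken*. Then there are a chart $\omega$ and a set $G\subseteq\Omega$ of density at least $1/4$ such that:

1. every point of $G$ lies on an unbroken fiber;
2. for every $j$ and every line in direction $j$ of the chart, the points of $G$ on the line are covered by at most $\lambda$ sets, each connected through unbroken fibers at positions in $B_j$.

*Proof.* **Finding a core.** Delete all points that lie on more than $\gamma\ell/2$ broken fibers. By Markov's inequality, these are at most a quarter of $\Omega$.

Call a fiber *thin* if fewer than $\gamma\sigma/8$ of its points remain. Repeatedly delete a point that lies on more than $\gamma\ell/2$ thin fibers, and charge each of those fibers. Each of the $\ell|\Omega|/\sigma$ fibers is charged fewer than $\gamma\sigma/8$ times, so this deletes at most another quarter.

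The remaining *core* $R$ has density at least $1/2$. Each $y\in R$ has a set $A_y$ of at most $\gamma\ell$ exceptional positions. At every other position, the fiber through $y$ is unbroken and contains at least $\gamma\sigma/8\ge\sigma^{1-\gamma}$ core points. In particular, item 1 holds for every subset of $R$.

**Choosing a chart.** Say that $y\in R$ is *poor for $j$* if $|B_j\cap A_y|>2\gamma m$. By (3), some chart has at most $\gamma|R|/2$ poor pairs $(y,j)$. Fix this chart.

Join two core points if they share an unbroken fiber at a position in $B_j$, and call the connected components *$j$-clusters*. Each lies in a single line in direction $j$. A $j$-cluster is *bad* if more than a $\gamma$ fraction of its points are poor for $j$. Summed over all $j$, the bad clusters have at most $|R|/2$ points. Let $G$ consist of the core points that lie in no bad cluster.

**Counting clusters.** Let $P$ be a $j$-cluster that is not bad, and let $y$ be uniform in $P$. Write $F_i(y)$ for the fiber through $y$ at position $i$, and $y_{-i}$ for the entries of $y$ at the other positions. The chain rule, and the fact that conditioning reduces entropy, give
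$$\log|P|=H(y)\ge\sum_{i\in B_j}H(y_i\mid y_{-i})=\mathbb E\sum_{i\in B_j}\log|P\cap F_i(y)|.$$
For $i\in B_j\setminus A_y$, all core points of $F_i(y)$ lie in $P$. Therefore
$$\log|P|\ge(1-\gamma)\cdot(1-2\gamma)m\cdot(1-\gamma)\log\sigma\ge(1-4\gamma)\log q.$$
A line has $q$ points, so it contains at most $q^{4\gamma}=\lambda$ such clusters. ∎

### 7.3 A PCP with large labels

A *label* for $y\in\Omega$ specifies, for every chart $\omega$, a value $v^\omega$ for the unknowns of $\Phi$ and polynomials $p^\omega_1,\dots,p^\omega_D$ of degree at most $k$. All numbers are rationals of a fixed bit length $\mathrm{poly}(D)$, so a label has $\mathrm{poly}(D)$ bits. The label is *valid* if
$$\Phi(y^\omega,v^\omega)=0\qquad\text{and}\qquad p^\omega_j(y^\omega_j)=v^\omega\qquad\text{for all }\omega\text{ and }j.$$

A fiber at position $i$ *passes* if all its points have valid labels and, for every chart $\omega$, they agree on $p^\omega_j$, where $B_j$ is the block of $\omega$ containing $i$.

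**Lemma 4.** If the graph is 3-colorable, some labeling makes every fiber pass. Otherwise, under every labeling more than a $\gamma/8$ fraction of the fibers fail.

*Proof.* In the first case, take the solution from Proposition 2. For each chart, store at $y$ its value at $y^\omega$ and its restrictions to the lines through $y^\omega$. Since $q=\mathrm{poly}(D)$, these have $\mathrm{poly}(D)$ bits. Every fiber passes.

Now suppose that at most a $\gamma/8$ fraction of the fibers fail. Declare them broken, and take $\omega$ and $G$ from Lemma 3. The labels on $G$ are valid, and $p^\omega_j$ is constant on each connected set in item 2 of that lemma. So the entries for $\omega$ form a line labeling that satisfies $\Phi$, on a set of density at least $1/4>D^2/\lambda$. By Lemma 1, $\Phi$ has a solution, and so the graph is 3-colorable. ∎

### 7.4 Proof of Theorem 1

**From labels to bits.** Encode each label with a linear code of constant rate and constant relative distance $\delta_0$. For each fiber, build a circuit that takes $\sigma$ strings and accepts if they encode labels on which the fiber passes. We compute the polynomials $\Phi(y^\omega,\cdot)$ in time $\mathrm{poly}(N)$ and hard-wire them, so the circuit has size $\mathrm{poly}(D)$.

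Apply Fact 3 to each circuit with $\delta=\delta_0/(2\sigma)$. By repeating each resulting 3CNF, we may assume that it has between $M/2$ and $M$ clauses, for a common $M=\mathrm{poly}(D)$. Let $\psi$ be their conjunction. If the graph is 3-colorable, then $\psi$ is satisfiable.

Otherwise, take any assignment and decode the string at each point to a nearest codeword. If a fiber fails under the decoded labels, then the input to its circuit has relative distance at least $\delta$ from every accepted input. By Lemma 4, the number of violated clauses is at least
$$\frac\gamma8\cdot\frac{\ell|\Omega|}\sigma\cdot\frac{\eta_0M}2=\eta_1\ell M|\Omega|,\tag{4}$$
where $\eta_1>0$ is a constant.

Give each variable a *home* in $\Omega$. The encoded label of $y$ has home $y$, and the auxiliary variables of a fiber have a point of that fiber as their home. The homes of the variables in a clause are then within distance $\tau$ of one another.

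**Bounding the occurrences.** As in [PY91], replace each occurrence of a variable by a new copy with the same home. Add equality constraints among the copies of each variable, along a constant-degree graph with edge expansion at least $1$. Resetting all copies to their majority value repairs at least as many clauses as it breaks, so the bound (4) still holds.

Each variable now occurs in $O(1)$ clauses. Since a point lies on $\ell$ fibers, it is home to at most $3\ell M$ variables.

**One variable per point.** Choose $b$ with $3\ell M\le2^b<6\ell M$. Since $2^b=\mathrm{poly}(D)$, we can write $b=b_1+\dots+b_J$ with $J=O(1)$ and $2^{b_i}\le D$.

Index the coordinates of the cube of dimension $2^{b_i}$ by $\mathbb F_2^{b_i}$. Call a point a *center* if the indices of its ones sum to zero. Every point has exactly one neighbor that is a center. So the neighborhoods of the centers partition this cube into tiles of size $2^{b_i}$ and diameter at most $2$. Taking products, we partition a cube of dimension $d'\le JD$ into tiles of size $2^b$ and diameter at most $2J$.

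The final formula has variable set $\Omega\times\{0,1\}^{d'}$, a cube of dimension $d=\tau\ell+d'=O(\log N)$. It contains a separate copy of the bounded-occurrence formula for each tile $L$. In that copy, the variables with home $y$ are placed at distinct points of $\{y\}\times L$. Every clause has diameter at most $\tau+2J$, so the formula is $K$-local for a constant $K$.

If the graph is 3-colorable, the formula is satisfiable. Otherwise every assignment violates at least
$$2^{d'-b}\cdot\eta_1\ell M|\Omega|\ge\frac{\eta_1}6\,2^d$$
clauses. All steps take deterministic time $\mathrm{poly}(N)$. ∎

## 8 Local formulas yield hard instances of DNF testing

**Definition 4 (Local set cover).** A set cover instance is *$K$-local in dimension $d$* if its sets and elements have locations in $\{0,1\}^d$ such that:

- each location holds at most $K$ sets and elements;
- each set has at most $K$ elements, all within distance $K$ of the set;
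- each element lies in at least one set and in at most $K$ sets.

Theorem 2 follows at once from the next two lemmas.

**Lemma 5 (Local set cover is hard).** For every $C\ge1$ there is a $K$ for which it is NP-hard, given a $K$-local instance in dimension $d$, to distinguish between:

- Yes: some $2^{d+1}$ sets cover all elements.
- No: every collection of at most $4C2^d$ sets leaves at least $2^d$ elements uncovered.

**Lemma 6 (From set cover to DNFs).** For all $C$ and $K$ there are $\varepsilon>0$ and a polynomial-time map from $K$-local instances in dimension $d$ to pairs $(f,s)$. Here $s=\Theta(2^d)$, and $f$ is a DNF with $O(s)$ terms and variables. The map sends the Yes and No cases of Lemma 5 to those of Theorem 2.

### 8.1 Proof of Lemma 5

**A local game.** Take a $K_0$-local formula in dimension $d_0$ from Theorem 1. Join two variables, in both directions, if they share a clause. Add loops so that every variable has exactly $\Delta=2K_0+1$ outgoing edges. Each variable receives at least one loop.

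The verifier picks a random edge $(x,x')$ and sends one endpoint to each prover. Each prover assigns values to the variable it received and to that variable's neighbors, padded to $\Delta$ bits. The verifier accepts if the answers agree on common variables and each answer satisfies all clauses that contain its question.

A satisfying assignment gives a perfect strategy. In the No case, fix a strategy, and let $\alpha(x)$ be the value that the first prover gives to $x$ when asked $x$. If all edges into $x'$ accept, then $\alpha$ satisfies every clause containing $x'$. So at least $\eta2^{d_0}/K_0$ edges reject, and the value is at most $1-\eta/(K_0\Delta)$.

Repeat the game $p$ times in parallel. By Fact 4, a large constant $p$ makes the value in the No case less than $1/(256C^2)$. We also require that $\Delta^p\ge4$ and that there are more than $8C$ possible answers. The questions now form the cube of dimension $d=pd_0$. The graph is $\Delta^p$-regular, and its edges have length at most $pK_0$.

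**The reduction.** For each question $x$ and answer $a$, create sets $S_{x,a}$ and $S'_{x,a}$ located at $x$.

For each edge $e=(x,x')$, consider the pairs of answer sets $U,U'$ with $|U|+|U'|\le8C$ such that no pair in $U\times U'$ is accepted on $e$. For each of them, create an element $(e,U,U')$ located at $x$. It belongs to $S_{x,a}$ for all $a\notin U$ and to $S'_{x',a'}$ for all $a'\notin U'$. This instance is $K$-local for a constant $K$.

**Yes case.** Take the $2^{d+1}$ sets given by a perfect strategy. If $(e,U,U')$ were uncovered, the accepted answers on $e$ would lie in $U\times U'$, which is impossible.

**No case.** Take at most $4C2^d$ sets, and let $U_x$ and $U'_x$ be the lists of answers chosen at $x$ for the two provers. By regularity and Markov's inequality, at least half of the edges $(x,x')$ have $|U_x|+|U'_{x'}|\le8C$.

If such an edge has an accepted pair in $U_x\times U'_{x'}$, then provers who answer at random from their lists win on it with probability at least $1/(64C^2)$. So this happens for fewer than a quarter of all edges. At least a quarter of the edges therefore give an uncovered element $(e,U_x,U'_{x'})$. There are at least $\Delta^p2^d/4\ge2^d$ of these. ∎

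### 8.2 Proof of Lemma 6

**Removing crowded points.** For each set $S$, let $Q_S$ be the smallest subcube containing the locations of $S$ and its elements. It has dimension at most $K^2$. Put $\mathcal S_x=\{S:x\in Q_S\}$ and $\Lambda=2K^22^{K^2}$. Then
$$\sum_x|\mathcal S_x|\le K2^{K^2}2^d.$$
Call $x$ *crowded* if $|\mathcal S_x|>\Lambda$. There are at most $2^d/(2K)$ crowded points, and they hold at most $2^{d-1}$ elements. Discard these elements, keeping the subcubes unchanged. In the No case, any $4C2^d$ sets still leave at least $2^{d-1}$ elements uncovered.

**The function.** Choose an integer $r$ with $2^r\ge32CK(K+1)$, and set
$$t=r\Lambda+1,\qquad s=2^{d+t+1},\qquad\varepsilon=\frac1{8K4^t}.$$
The input to $f$ has three parts: a location $x\in\{0,1\}^d$, a string $y$ containing $r$ private *marker* bits for each set, and a string $u\in\{0,1\}^t$.

A set is *on* if all its markers equal $1$. For an element $e$ located at $x$, say that $y$ is *critical for $e$* if the sets of $\mathcal S_x$ that are on are exactly those containing $e$. Define $f(x,y,u)=1$ if and only if both of the following hold:

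1. some set in $\mathcal S_x$ is on;
2. $u$ has odd parity, or $y$ is not critical for any element located at $x$.

**Yes case.** For each set $S$ in the cover and each odd string $u^*$, take the term
$$[x\in Q_S]\wedge[S\text{ is on}]\wedge[u=u^*].$$
These $2^{d+t}$ terms all imply $f$. They cover every input with $f=1$ on which $y$ is critical for an element at $x$.

It remains to cover, for each $x$, the strings $y$ that turn on a set in $\mathcal S_x$ and are not critical for any element at $x$. If $x$ is not crowded, this condition depends on at most $r\Lambda$ bits, so $2^{r\Lambda}$ terms suffice. If $x$ is crowded, it holds no elements, so $|\mathcal S_x|$ terms suffice. This adds at most $(2^{r\Lambda}+\Lambda)2^d\le2^{d+t}$ terms, for a total of at most $s$.

For any instance, the same construction applied to the collection of all sets gives a DNF for $f$ with $O(s)$ terms. This formula is the output of the reduction.

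**No case.** Suppose that a DNF $h$ with at most $Cs$ terms differs from $f$ with probability at most $\varepsilon$. Say that a term *names* $S$ if it contains every marker of $S$ as a positive literal.

For some odd string $u^*$, at most $Cs/2^{t-1}=4C2^d$ terms of $h$ fix all of $u$ to $u^*$. Let $\mathcal T$ consist of those among them that name a set. For each $T\in\mathcal T$, choose one named set $S(T)$. The chosen sets leave a collection $W$ of at least $2^{d-1}$ elements uncovered. We will show that $|W|\le2^{d-2}$.

For $e\in W$ located at $x$, let $y_e$ be uniform among the strings critical for $e$. The *local variables* at $x$ are the bits of $u$ and the markers of the sets in $\mathcal S_x$. There are at most $2t$ of them. All other bits of $y_e$ are uniform and independent. Call $e$ *clean* if $h$ and $f$ agree on all inputs obtained from $(x,y_e,u^*)$ by setting the local variables arbitrarily. Then
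$$\Pr[e\text{ is not clean}]\le4^t\Pr_{y,u}\big[h(x,y,u)\ne f(x,y,u)\big].$$
Each location holds at most $K$ elements, so
$$\sum_{e\in W}\Pr[e\text{ is not clean}]\le K4^t\varepsilon2^d=2^{d-3}.\tag{5}$$

Suppose that $e$ is clean. Since $e$ lies in some set, $f(x,y_e,u^*)=1$, and so some term $T$ of $h$ accepts this input. This term has two properties.

- **It fixes all of $u$.** Otherwise we could flip a bit of $u$ and keep $T$ satisfied, while making $f$ zero.
- **It names a set in $\mathcal S_x$.** Otherwise we could set to zero every local marker that is not a positive literal of $T$. This keeps $T$ satisfied and turns off all of $\mathcal S_x$, which again makes $f$ zero.

Thus $T\in\mathcal T$. The named set in $\mathcal S_x$ is on under $y_e$, so it contains $e$.

Now fix $T\in\mathcal T$, and suppose that it names $j$ sets. These sets contain at most $jK$ elements of $W$. For each such element $e$, at least $\max(1,j-K)$ of the named sets do not contain $e$, because $e\notin S(T)$ and $e$ lies in at most $K$ sets.

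For $T$ to accept $(x,y_e,u^*)$, all of these sets must be on. This is impossible if one of them is in $\mathcal S_x$. Otherwise it has probability at most $2^{-r\max(1,j-K)}$. Hence
$$\begin{aligned}
\sum_{e\in W}\Pr[e\text{ is clean}]&\le|\mathcal T|\cdot\max_{j\ge1}\,jK\,2^{-r\max(1,j-K)}\\
&\le4C2^d\cdot K(K+1)2^{-r}\le2^{d-3}.
\end{aligned}\tag{6}$$
Adding (5) and (6) gives $|W|\le2^{d-2}$, a contradiction. ∎

### 8.3 Proofs of the consequences

*Proof of Corollary 1.* The formula in Theorem 2 lets us answer queries in polynomial time, so a tester decides that problem directly. Given a learner, run it for its time bound and reject unless it outputs a DNF with at most $Cs$ terms. Then estimate the error of this DNF by sampling. In the Yes case the error is at most $\varepsilon/2$ whenever the learner succeeds, and in the No case it exceeds $\varepsilon$.

Our reduction maps $N$-vertex graphs to instances with $n,s=\mathrm{poly}(N)$. Under the randomized Exponential Time Hypothesis, 3-colorability needs time $2^{N^{\Omega(1)}}$, which gives the last claim. ∎

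*Proof of Corollary 2.* By Corollary 1, the hypothesis implies $\mathsf{NP}\subseteq\mathsf{BPP}$. Draw $O(ns/\varepsilon')$ labeled examples, and accept if some $s$-term DNF is consistent with them. This is an NP question. In the Yes case such a DNF always exists. There are only $2^{O(ns)}$ DNFs with $s$ terms, so in the No case a union bound shows that with high probability none is consistent. ∎
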